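# Sparse Contexts in a Hierarchical Language: Sharp Scaling Laws and Provable Benefits of Generation Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaitonde, Koehler, Mossel, Shin and Sly showed that, above the Kesten–Stigum threshold, autoregression on the Ising broadcast language needs a context window of linear length. We ask what happens when the $k$ tokens of context can sit anywhere in the past, and when the generation order can also be chosen. For every branching factor and every correlation in $(0,1)$, we determine the exponent $\alpha$ in the optimal excess loss $k^{-\alpha+o(1)}$, both for left-to-right generation and for the best order. A text of length $n$ therefore needs $n^{1/\alpha+o(1)}$ tokens of context. This is polynomially smaller than $n$ *everywhere except exactly at the threshold*. A dilated pattern is optimal, and at strong correlation a coarse-to-fine order beats every left-to-right model by a polynomial factor. The exponents involve the linearization of belief propagation at its nontrivial fixed point. We prove that this fixed point is strictly stable at every point above the threshold, which upgrades the convergence theorem of Yu and Polyanskiy to an exact exponential rate on regular trees.

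## 1 Introduction

A language model that can read only $k$ earlier tokens has to decide which ones to read. A sliding window takes the most recent ones. Sparse attention and cache eviction make other choices, and any-order models also change which tokens come earlier. To judge these choices, one would like a language with long-range dependence for which the best choice is known.

**A hierarchical language.** Gaitonde et al. (2026) model a text as the $n=d^h$ leaves of a broadcast process on a $d$-ary tree. In the Ising version, each spin has correlation $\rho$ with its parent. For $d\rho^2>1$ they prove that autoregression from the preceding block gets the variance of the token sum wrong unless the block has length $\Omega(n)$. They also show that $O(\log n)$ bits of hidden working memory allow exact sampling.

**The question.** The model that fails there has a context that is both small and contiguous. Which restriction is responsible? We keep the first and drop the second. Each token is drawn from a law depending on at most $k$ earlier tokens, at positions of our choosing, with no working memory. If the order is free as well, we are asking for the least in-degree of a Bayesian network that approximates the leaves.

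**Our analysis: reconstruction from a subset of the leaves.** We reduce the optimization over contexts and orders to a question about one subtree: how much information about its root is lost when only $k$ leaves are seen? A left-to-right model pays this deficit once per subtree. The best order pays its square. We estimate the deficit by linearizing belief propagation (BP).

### 1.1 Summary of our results

**Scaling laws.** Put $\beta=\log d/\log(\rho^{-2})$. Let $\lambda$ be the factor by which one level of BP, at its fixed point, multiplies the variance of a small perturbation (Definition 2.4). The optimal excess loss per token is $k^{-\alpha+o(1)}$, with the following exponents (Theorem 3.2).

| | Left to right, $\alpha_{\rm LR}$ | Best order, $\alpha_{\rm any}$ |
|---|---|---|
| $d\rho^2\le1$ | $1+2\log_d\frac1{d\rho^2}$ | $1+2\log_d\frac1{d\rho^2}$ |
| $d\rho^2>1$ | $\min\{\beta,\ 1+\log_d\frac1\lambda\}$ | $\min\{\beta,\ 1+2\log_d\frac1\lambda\}$ |

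**Upper bound: sublinear context suffices off the threshold.** We prove that $\lambda<1$ whenever $d\rho^2>1$ (Theorem 3.1). Thus $\alpha>1$ unless $d\rho^2=1$. Above the threshold, the need for linear context comes from contiguity.

**Lower bound: choosing tokens cannot replace reasoning.** The exponents are finite, so every pattern and every order needs polynomial context (Theorem 3.3). Working memory keeps its exponential advantage against this larger class.

**When order matters.** For $\rho$ near $1$ we have $\alpha_{\rm any}=2\alpha_{\rm LR}-1>\alpha_{\rm LR}$. For large $d$, both exponents equal the explicit number $\beta$ (Proposition 3.4).

### 1.2 Related Work

**Limited context.** The closest work is Gaitonde et al. (2026). Sharan et al. (2018) bound the loss of a window by $O(1/k)$ when past and future have bounded mutual information. Tirmazi et al. (2026) separate selecting context from summarizing it by a logarithmic factor on a query problem. Y. Ding (2026) proves average-case lower bounds for sparse attention on a retrieval task.

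**Patterns and orders.** Strided and dilated patterns are established designs (Child et al., 2019; J. Ding et al., 2023). In spatial statistics, conditioning on a subset of the predecessors is the approximation of Vecchia (1988). There, distant conditioning points (Stein et al., 2004) and coarse-to-fine orders (Guinness, 2018; Schäfer et al., 2021) are known to help. Yang et al. (2026) show a benefit of order under limited capacity on a chain. Our constructions use these ideas. What is new is the sharp exponent for this language, with lower bounds against all patterns and orders.

**Robust reconstruction.** Mossel, Neeman and Sly (2016) proved that leaf noise does not change the limiting accuracy of root reconstruction when $d\rho^2$ is large. Yu and Polyanskiy (2022) removed that condition. Their contraction is strict but not multiplicative, and their convergence theorem gives no rate. We use that theorem. We also borrow from its proof a monotone sequence of channels built from the stringy tree lemma of Evans et al. (2000). The quantity $\lambda$ is a tree analogue of the stability parameter of de Almeida and Thouless (1978).

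### 1.3 Organization

Section 2 defines the models, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the appendices.

## 2 Sparse Contexts for the Broadcast Language

Fix $d\ge2$ and $0<\rho<1$. A *$\theta$-noisy copy* of a spin equals that spin with probability $(1+\theta)/2$ and its negative otherwise.

**Definition 2.1 (Ising language).** On the $d$-ary tree of height $h$, the root has a uniform spin in $\{\pm1\}$. Every other vertex $v$ has a spin $X_v$ that is an independent $\rho$-noisy copy of its parent's spin. The language $P$ is the law of the $n=d^h$ leaf spins.

Leaves have height $0$, and $L(v)$ is the set of leaves below $v$. A leaf has an address $(i_1,\dots,i_h)\in\{0,\dots,d-1\}^h$, read from the root. The *left-to-right* order sorts leaves by $\sum_j i_jd^{h-j}$. The *digit-reversed* order sorts them by $\sum_j i_jd^{j-1}$.

**Definition 2.2 (Sparse model).** Fix an order of the leaves, and let $R_t$ be the set of leaves preceding $t$. A *$k$-sparse model* is a law
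$$Q(x)=\prod_t Q_t(x_t\mid x_{S_t}),\qquad S_t\subseteq R_t,\quad |S_t|\le k,$$
with arbitrary fixed sets $S_t$ and arbitrary kernels $Q_t$. Let $\mathcal L_{\rm LR}(h,k)$ be the minimum of $\frac1n\mathrm{KL}(P\|Q)$ over left-to-right $k$-sparse models. Let $\mathcal L_{\rm any}(h,k)$ be the minimum when the order is also free.

The best kernels are the true conditional laws. For these,
$$\mathrm{KL}(P\|Q)=\sum_t I(X_t;X_{R_t}\mid X_{S_t}).\tag{1}$$

**Definition 2.3 (Dilated context).** Fix integers $m\le H$. If $w$ has height $\ell<H$, let $D(w)$ consist of the leaves below $w$ whose last $\max(\ell-m,0)$ digits vanish. If $\ell\ge H$, let $D(w)=\emptyset$. The dilated context of $t$ is
$$S_t=R_t\cap\bigcup_w D(w),$$
where $w$ ranges over the siblings of $t$ and of its ancestors.

This context keeps at most $d^m$ equally spaced tokens from each such subtree, so $|S_t|\le(d-1)Hd^m$. In left-to-right order, $S_{t+1}\subseteq S_t\cup\{t\}$, because $D(\mathrm{parent}(w))\cap L(w)\subseteq D(w)$. It is therefore an eviction rule: a discarded token is never needed again.

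**Definition 2.4 (Stability parameter).** On the infinite tree, let $M_v^*$ be the limit, as $r\to\infty$, of the posterior mean of $X_v$ given its descendants at distance $r$. For a downward path $v_1,\dots,v_s$, set
$$a_s=\mathbb E\prod_{j=1}^s\left(\frac{\rho\,(1-(M^*_{v_j})^2)}{1-\rho^2(M^*_{v_j})^2}\right)^2,\qquad \lambda=d\lim_{s\to\infty}a_s^{1/s}.$$

Lemma C.1 shows that the limit exists and is positive.

## 3 Theoretical results

### 3.1 Stability of Belief Propagation

Let $q_\ell$ be the second moment of the posterior mean of the root, given the leaves of a tree of height $\ell$. Let $q_\ell^\theta$ be the same quantity given independent $\theta$-noisy copies of the leaves.

**Theorem 3.1.** *If $d\rho^2>1$, then $0<\lambda<1$. Moreover, for every $\theta\in(0,1)$,*
$$\lim_{\ell\to\infty}(q_\ell-q_\ell^\theta)^{1/\ell}=\lambda .$$

### 3.2 Scaling Laws and Sampling

In the next two theorems, $(\mathcal L,\alpha)$ is either $(\mathcal L_{\rm LR},\alpha_{\rm LR})$ or $(\mathcal L_{\rm any},\alpha_{\rm any})$, with the exponents of Section 1.1.

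**Theorem 3.2.** *For every $\varepsilon>0$ and all sufficiently large $k$,*
$$\mathcal L(h,k)\le k^{-\alpha+\varepsilon}\ \text{ for all }h,\qquad \mathcal L(h,k)\ge k^{-\alpha-\varepsilon}\ \text{ if }d^h\ge k^{\alpha+\varepsilon}.$$
*Dilated contexts achieve the upper bounds, in left-to-right and digit-reversed order respectively.*

Above the threshold, the two terms in the minimum come from different heights. At height about $\log_dk$, a subtree stops fitting in the context, and the omitted leaves carry information of roughly $\lambda^{\log_dk}$. At height about $\beta\log_dk$, the root of a subtree can no longer be detected from $k$ leaves at all.

**Theorem 3.3.** *Fix $0<\varepsilon<1/\alpha$ and let $h\to\infty$.*

1. *If $k\ge n^{1/\alpha+\varepsilon}$, then $n\mathcal L(h,k)\to0$. In particular, the best model samples the language with vanishing total variation error.*
2. *If $k\le n^{1/\alpha-\varepsilon}$, then $n\mathcal L(h,k)\to\infty$. In the left-to-right case, every $k$-sparse model also has $d_{\rm TV}(P,Q)\to1$.*

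### 3.3 Benefits of Generation Order

Both terms in the minimum occur.

**Proposition 3.4.** *For fixed $\rho$ and all large $d$, we have $\alpha_{\rm LR}=\alpha_{\rm any}=\beta$. For fixed $d$ and all $\rho$ close enough to $1$, we have $\alpha_{\rm LR}<\alpha_{\rm any}=2\alpha_{\rm LR}-1<\beta$.*

For example, if $\rho=1/2$ and $d$ is large, a text of $d^h$ tokens needs a context of size $4^{(1+o(1))h}$.

## 4 Limitations

The bounds are sharp up to factors $k^{o(1)}$, and we have no closed form for $\lambda$. The budget $k$ counts every token on which a prediction depends, so for a deep network it is the size of the receptive field. Orders and positions are fixed in advance, apart from Remark F.2. For general orders, the lower bound is proved in KL divergence only. We do not treat the coloring language, and we report no experiments.

## References

- R. Child, S. Gray, A. Radford, I. Sutskever. Generating long sequences with sparse transformers. arXiv:1904.10509, 2019.
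- J. de Almeida, D. Thouless. Stability of the Sherrington–Kirkpatrick solution of a spin glass model. *J. Phys. A* 11, 1978.
- J. Ding et al. LongNet: Scaling transformers to 1,000,000,000 tokens. arXiv:2307.02486, 2023.
- Y. Ding. Average-case lower bounds for sparse-attention LLMs. arXiv:2611.39147, 2026.
- W. Evans, C. Kenyon, Y. Peres, L. Schulman. Broadcasting on trees and the Ising model. *Ann. Appl. Probab.* 10, 2000.
- J. Gaitonde, F. Koehler, E. Mossel, J. Shin, A. Sly. A hierarchical language model with predictable scaling laws and provable benefits of reasoning. arXiv:2605.13687, 2026.
- J. Guinness. Permutation and grouping methods for sharpening Gaussian process approximations. *Technometrics* 60, 2018.
- E. Mossel, J. Neeman, A. Sly. Belief propagation, robust reconstruction and optimal recovery of block models. *Ann. Appl. Probab.* 26, 2016.
- F. Schäfer, M. Katzfuss, H. Owhadi. Sparse Cholesky factorization by Kullback–Leibler minimization. *SIAM J. Sci. Comput.* 43, 2021.
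- V. Sharan, S. Kakade, P. Liang, G. Valiant. Prediction with a short memory. *STOC*, 2018.
- M. Stein, Z. Chi, L. Welty. Approximating likelihoods for large spatial data sets. *JRSS B* 66, 2004.
- H. Tirmazi, S. Markelon, A. Bishop, M. Mitzenmacher. Context compaction theory. arXiv:2608.01326, 2026.
- A. Vecchia. Estimation and model identification for continuous spatial processes. *JRSS B* 50, 1988.
- C. Yang, Y. Lyu, T. Hu. OrderGPT: Generation order as a learnable modeling choice. arXiv:2610.25949, 2026.
- Q. Yu, Y. Polyanskiy. Ising model on locally tree-like graphs: Uniqueness of solutions to cavity equations. arXiv:2211.15242, 2022.

## A Overview of the Appendix

Appendix B collects background, including the two theorems we cite. Appendix C proves Theorem 3.1. Appendix D relates the loss to reconstruction. Appendix E proves Theorem 3.2 and Proposition 3.4, and Appendix F proves Theorem 3.3.

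The positive constants $c,C$, and those implicit in $\asymp$, depend only on $d$ and $\rho$. Subscripts mark any further dependence.

## B Further Preliminaries

### B.1 Belief Propagation

An *experiment* is a random observation $O$ of a uniform spin. If $M$ is its posterior mean, then given spin $x$ the law of $O$ has density $1+xM$ relative to its marginal. Experiments attached to different vertices are conditionally independent given the spins of those vertices.

Given observations attached at or below $v$, let $M_v$ be the posterior mean of $X_v$. Define the *message* $y_v=\operatorname{artanh}(\rho M_v)$. It lies in $[-\bar y,\bar y]$, where $\bar y=\operatorname{artanh}\rho$, and it is a bi-Lipschitz function of $M_v$. When the observations lie strictly below $v$, Bayes' rule gives
$$\operatorname{artanh}M_v=\sum_{u\text{ child of }v}y_u,\qquad y_v=f\Big(\sum_u y_u\Big),\qquad f(x)=\operatorname{artanh}(\rho\tanh x).$$
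Here
$$f'(x)=\frac{\rho(1-\tanh^2x)}{1-\rho^2\tanh^2x}=\frac{\rho}{1+(1-\rho^2)\sinh^2x}\in(0,\rho].$$

Given that the parent of $v$ has spin $x$, the observations in the subtree of $v$ have density $1+x\rho M_v$ relative to their marginal. This gives the following fact.

**Decoupling.** *Observations inside and outside a subtree have a joint law whose density, relative to the product of their marginals, lies in $[1-\rho,1+\rho]$.*

The limit $M_v^*$ exists by backward martingale convergence. Write $\nu^*$ for its law and $q^*=\mathbb E(M_v^*)^2$, so that $q_\ell\downarrow q^*$. Let $\mathcal E^*$ be the experiment that reports $M_v^*$. Its posterior mean is $M_v^*$. For an experiment $\mathcal E$, let $\mathrm{BP}(\mathcal E)$ be the experiment on a vertex obtained by attaching $\mathcal E$ to each child. Passing to the limit in the recursion shows that $\mathrm{BP}(\mathcal E^*)$ is equivalent to $\mathcal E^*$.

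**Theorem B.1** (Yu and Polyanskiy, 2022, special case of Theorem 1). *For every $\theta\in(0,1]$, the posterior mean of the root given $\theta$-noisy leaves converges in law to $\nu^*$. In particular, $q_\ell^\theta\to q^*$.*

**Theorem B.2** (Stringy tree lemma; Evans et al., 2000; see Yu and Polyanskiy, 2022, Theorem 8). *Take $d$ conditionally independent experiments, each symmetric under spin flip. Applying all of them to one $\theta$-noisy copy of a spin gives an experiment that can be simulated from the one in which each receives its own independent $\theta$-noisy copy.*

### B.2 Subsets of Leaves

For a set $A$ of leaves, put
$$M_v(A)=\mathbb E[X_v\mid X_{A\cap L(v)}],\qquad q_v(A)=\mathbb E M_v(A)^2.$$
If $A\subseteq A'$, then $q_v(A')-q_v(A)=\mathbb E(M_v(A')-M_v(A))^2$. For $v$ of height $\ell$, define the *deficit*
$$\Delta(\ell,k)=q_\ell-\max_{|A|\le k}q_v(A).$$

**Lemma B.3.** *Let $v$ have height $\ell$.*

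1. *For every $A$, we have $q_v(A)\le C_1|A|\rho^{2\ell}$, where $C_1=(\bar y/\rho)^2$.*
2. *If $r\le\ell$ and $A_r$ is the set of leaves whose last $r$ digits vanish, then*
$$\frac1{q_v(A_r)}\le d^r(d\rho^2)^{-\ell}+\sum_{i=0}^{\ell-r-1}(d\rho^2)^{-i}.$$

*Proof.* Reveal the leaves of $A$ one at a time. Each step changes one leaf message from $0$ to $\pm\bar y$. As $f$ is $\rho$-Lipschitz, it changes $M_v$ by at most $\rho^{\ell-1}\bar y$. Orthogonality of martingale increments gives part 1.

Part 2 is the usual second moment bound. Let $\Sigma$ be the sum of the $N=d^{\ell-r}$ observed spins. Then
$$\mathbb E X_v\Sigma=N\rho^\ell,\qquad \mathbb E\Sigma^2\le N\Big(1+\sum_{i=1}^{\ell-r}d^i\rho^{2(r+i)}\Big),$$
and Cauchy–Schwarz gives $q_v(A_r)\ge(\mathbb EX_v\Sigma)^2/\mathbb E\Sigma^2$. ∎

In particular, $q^*\ge1-1/(d\rho^2)>0$ above the threshold. When $d\rho^2\le1$,
$$\frac{(d\rho^2)^\ell}{\ell+1}\le q_\ell\le C_1(d\rho^2)^\ell.\tag{2}$$

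## C Strict Stability of the Fixed Point

### C.1 Linearization

Let $u_1,\dots,u_N$, with $N=d^s$, be the descendants of $v$ at distance $s$. The recursion expresses $y_v$ as a smooth function $G(y)$ of their messages $y\in[-\bar y,\bar y]^N$. The derivative $\partial_iG$ is a product of $s$ values of $f'$, one for each ancestor of $u_i$ up to $v$. Thus $a_s=\mathbb E(\partial_iG)^2$ when $\mathcal E^*$ is attached to every $u_j$.

Changing $y_i$ moves the argument of the $j$th factor by at most $2\bar y\rho^{j-1}$. Also, $\log f'$ is Lipschitz on $[-d\bar y,d\bar y]$. Hence, uniformly in $s$,
$$\partial_iG(y)\asymp F_i(y):=\partial_iG(y)\big|_{y_i=0}.\tag{3}$$

**Lemma C.1.** *The limit $\lambda$ exists, is positive, and satisfies $d^sa_s\asymp\lambda^s$.*

*Proof.* Split a path of length $s+s'$ at the vertex $u$ at depth $s$. By (3), the upper part of the derivative is comparable to a function of the observations outside the subtree of $u$. The lower part depends only on those inside. Decoupling gives $a_{s+s'}\asymp a_sa_{s'}$. Now apply Fekete's lemma to the submultiplicative sequence $Ca_s$ and the supermultiplicative sequence $a_s/C$. ∎

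A *pair* is an experiment $O$ together with a function $\hat O$ of it. We allow $O$ to include independent randomness. If the posterior means are $M$ and $\hat M$, the *gap* of the pair is
$$\mathbb E(M-\hat M)^2=\mathbb EM^2-\mathbb E\hat M^2.$$

Attach to each $u_i$ a pair $(O_i,\hat O_i)$ with posterior means $M_i,\hat M_i$ and gap $g_i$. Let $g$ be the gap of the resulting pair at $v$, and let $\bar g=N^{-1}\sum_ig_i$. Write $W_2$ for the quadratic Wasserstein distance.

**Lemma C.2.** *There is a constant $C_0$, and for every $s\ge1$ there are $c_s,\eta_s>0$, with the following properties.*

1. *We always have $g\ge c_s\max_ig_i$.*
2. *If $g_i\le\eta_s$ and $W_2(\mathrm{Law}(M_i),\nu^*)\le\eta_s$ for all $i$, then*
$$C_0^{-1}\lambda^s\bar g\le g\le C_0\lambda^s\bar g.$$

*Proof.* Let $y$ and $\hat y$ be the two message vectors, and put $\delta=y-\hat y$. Then $g_i\asymp\mathbb E\delta_i^2$ and $g\asymp\mathbb E(G(y)-G(\hat y))^2$.

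For part 1, replace $\hat O_j$ by $O_j$ for every $j\ne i$. This can only reduce $g$. The claim then follows from $\partial_iG\ge f'(d\bar y)^s$.

For part 2, let $K_i$ be the change in $G(\hat y)$ when only $\hat y_i$ is replaced by $y_i$. Telescoping over the coordinates gives
$$\Big|G(y)-G(\hat y)-\sum_iK_i\Big|\le C_s\sum_{i<j}|\delta_i\delta_j|.\tag{4}$$
Let $\mathbb E_\otimes$ refer to the product of the marginal laws of the $O_i$. The true joint law has density $W(y)$ relative to this product. Here $W(y)$ is the average of $\prod_i(1+X_{\mathrm{parent}(u_i)}\tanh y_i)$ over the spins, with $y$ held fixed. It is a smooth function determined by $d,\rho,s$. So the left side of (4) has second moment at most $C_s\bar g^2$.

*Cross terms.* Put $V_i=\mathbb E[\delta_i^2\mid\hat O_i]$. Since $\mathbb E[\tanh y_i\mid\hat O_i]=\tanh\hat y_i$, Taylor's formula gives $|\mathbb E[\delta_i\mid\hat O_i]|\le CV_i$. Therefore every smooth $\phi$ with $\phi(0)=0$ satisfies
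$$|\mathbb E[\phi(\delta_i)\mid\hat O_i]|\le C\|\phi\|_{C^2}V_i.$$
Fix $i\ne j$. Under the product law, condition on $\hat O_i$, $\hat O_j$ and all the other experiments. Then $\delta_i$ and $\delta_j$ are independent, and $WK_iK_j$ is a smooth function of $(\delta_i,\delta_j)$ that vanishes on both axes. Applying the last inequality in each variable bounds its conditional mean in absolute value by $C_sV_iV_j$. Thus $|\mathbb EK_iK_j|\le C_sg_ig_j$.

*Diagonal terms.* By (3), $K_i^2\asymp\delta_i^2F_i(\hat y)^2$, and $F_i(\hat y)$ does not involve $O_i$. Decoupling gives
$$\mathbb EK_i^2\asymp g_i\,\mathbb EF_i(\hat y)^2=g_i\,\mathbb E_\otimes[W(\hat y)F_i(\hat y)^2],$$
with constants independent of $s$. The last expectation is continuous in the laws of the $\hat M_j$. These laws are within $\eta_s+\sqrt{\eta_s}$ of $\nu^*$. When they all equal $\nu^*$, the expectation is $\asymp a_s$ by (3). So $\mathbb EK_i^2\asymp a_sg_i$ if $\eta_s$ is small enough.

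Combining these estimates with Lemma C.1,
$$c\lambda^s\bar g-C_s\bar g^2\le g\le C\lambda^s\bar g+C_s\bar g^2.$$
Shrinking $\eta_s$ absorbs the quadratic terms. ∎

### C.2 Proof of Theorem 3.1

We perturb the fixed point by an amount $1-\theta$. Iterating BP then recovers information monotonically, and the total available to recover is $O(1-\theta)$. We show that the first step recovers at least $c(1-\theta)$, and that the step $s$ levels later recovers about $\lambda^s$ times as much. This forces $\sum_s\lambda^s<\infty$.

*A monotone sequence.* Following Yu and Polyanskiy, let $\mathcal E_0$ apply $\mathcal E^*$ to a $\theta$-noisy copy of the spin, and set $\mathcal E_{s+1}=\mathrm{BP}(\mathcal E_s)$. Write $q(\mathcal E)$ for the second moment of the posterior mean, and let $M^*\sim\nu^*$. The posterior mean of $\mathcal E_0$ has the law of $\theta M^*$.

Since $\mathcal E^*$ is equivalent to $\mathrm{BP}(\mathcal E^*)$, Theorem B.2 shows that $\mathcal E_0$ can be simulated from $\mathcal E_1$. So the two form a pair. Attaching this pair at distance $s$ produces the gap
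$$g^{(s)}=q(\mathcal E_{s+1})-q(\mathcal E_s)\ge0.$$
Also, $\mathcal E_0$ can be simulated from $\mathcal E^*$ by randomly flipping the sign of the output. Hence $q(\mathcal E_s)\le q^*$ for all $s$, and
$$\sum_{s\ge0}g^{(s)}\le q^*-\theta^2q^*\le2(1-\theta).\tag{5}$$

*The first gap.* Put $\psi(m)=m\operatorname{artanh}m$ and $\chi(m)=m^2/(1-m^2)$, so that $m\psi'(m)=\psi(m)+\chi(m)$. For an experiment on a spin $X$, define
$$J=\mathbb E\psi(M)=\mathbb E[X\operatorname{artanh}M].$$
This is additive over conditionally independent observations. Consequently
$$J(\mathcal E_1)-J(\mathcal E_0)=d\,\mathbb E\psi(\theta\rho M^*)-\mathbb E\psi(\theta M^*).$$
The right side vanishes at $\theta=1$ by the fixed point property. Its derivative there is therefore $d\,\mathbb E\chi(\rho M^*)-\mathbb E\chi(M^*)$. Differentiation is justified because $|M^*|\le\tanh(d\bar y)<1$.

To find the sign of this derivative, use the identity
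$$\mathbb E\,e^{2X\operatorname{artanh}M}=\mathbb E\frac{1+3M^2}{1-M^2}=1+4\mathbb E\chi(M).$$
At the fixed point, the variables $X_vy_u$, for the children $u$ of $v$, are i.i.d. by spin-flip symmetry. Hence
$$1+4\mathbb E\chi(M^*)=\big(1+4\mathbb E\chi(\rho M^*)\big)^d>1+4d\,\mathbb E\chi(\rho M^*).$$
The inequality is strict because $q^*>0$ and $d\ge2$. So the derivative is negative, and $J(\mathcal E_1)-J(\mathcal E_0)\ge c(1-\theta)$ for $\theta$ near $1$.

The posterior means $M,\hat M$ of the pair both lie in $[-\tanh(d\bar y),\tanh(d\bar y)]$, where $\psi''$ is bounded. Since $\mathbb E[M\mid\hat M]=\hat M$, Taylor's formula gives $J(\mathcal E_1)-J(\mathcal E_0)\le Cg^{(0)}$. Thus $g^{(0)}\ge c(1-\theta)$.

*Summability.* Fix $S$. As $\theta\uparrow1$, we have $g^{(0)}\to0$, and the posterior law of $\mathcal E_1$ tends to $\nu^*$. For $\theta$ close enough to $1$, Lemma C.2 therefore gives
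$$g^{(s)}\ge C_0^{-1}\lambda^s\,c(1-\theta)\qquad(1\le s\le S).$$
By (5), $\sum_{s=1}^S\lambda^s\le2C_0/c$. This bound does not depend on $S$, so $\lambda<1$.

*The rate.* Now fix any $\theta\in(0,1)$. At each leaf, attach the pair in which $\hat O$ is a $\theta$-noisy copy of the spin and $O$ also reveals the spin. The gap at height $\ell$ is $b_\ell=q_\ell-q^\theta_\ell$. It is positive by Lemma C.2(1), and it tends to zero by Theorem B.1. The posterior law of the finer experiment tends to $\nu^*$. So for each $s$ and all large $\ell$,
$$C_0^{-1}\lambda^s\le b_{\ell+s}/b_\ell\le C_0\lambda^s.$$
Every limit point of $b_\ell^{1/\ell}$ thus lies in $[C_0^{-1/s}\lambda,\ C_0^{1/s}\lambda]$. Let $s\to\infty$. ∎

## D From Prediction to Reconstruction

This appendix and the next two cover all $\rho\in(0,1)$. The basic estimate is that information between sibling subtrees factorizes.

**Lemma D.1.** *Let $w,w'$ be siblings. Let $A\subseteq A'\subseteq L(w)$ and $B\subseteq B'\subseteq L(w')$, and let $U$ be a set of leaves outside both subtrees. Then*
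$$I(X_{A'};X_{B'}\mid X_A,X_B,X_U)\asymp\big(q_w(A')-q_w(A)\big)\big(q_{w'}(B')-q_{w'}(B)\big).$$

*Proof.* Let $u$ be the common parent, and put $\mathcal G=(X_A,X_B,X_U)$. Let $m_0,m_1,m_2$ be the posterior means of $X_u$ given $\mathcal G$, $(\mathcal G,X_{A'})$ and $(\mathcal G,X_{B'})$ respectively. Each is the hyperbolic tangent of a sum of at most $d+1$ messages. They are therefore bounded away from $\pm1$, and
$$|m_1-m_0|\asymp|M_w(A')-M_w(A)|,\qquad|m_2-m_0|\asymp|M_{w'}(B')-M_{w'}(B)|.$$

Let $\tilde P=P(\mathcal G)P(X_{A'}\mid\mathcal G)P(X_{B'}\mid\mathcal G)$. Given $\mathcal G$ and $X_u$, the two observations are independent. By Bayes' rule, the true law has density
$$\sum_{x=\pm1}\frac{(1+xm_1)(1+xm_2)}{2(1+xm_0)}=1+z,\qquad z=\frac{(m_1-m_0)(m_2-m_0)}{1-m_0^2},$$
relative to $\tilde P$. Since $z$ is bounded and $\tilde{\mathbb E}z=0$, the mutual information equals
$$\tilde{\mathbb E}[(1+z)\log(1+z)-z]\asymp\tilde{\mathbb E}z^2.$$
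Apply decoupling to each factor of $\tilde P=P(\mathcal G,X_{A'})P(\mathcal G,X_{B'})/P(\mathcal G)$. This gives $\tilde P\asymp P(X_{A'})P(X_{B'})P(X_U)$, and the claim follows. ∎

For $t\in L(w')$, define its *gain* by
$$\gamma_t(w')=q_{w'}(R_t\cup\{t\})-q_{w'}(R_t).$$
The gains are nonnegative and telescope to $q_\ell$, where $\ell$ is the height of $w'$.

**Proposition D.2.** *For every $0\le\ell<h$,*
$$\mathcal L_{\rm LR}(h,k)\ge c\,d^{-\ell}q_\ell\,\Delta(\ell,k),\qquad\mathcal L_{\rm any}(h,k)\ge c\,d^{-\ell}\Delta(\ell,k)^2.$$

*Proof.* Write $\Delta=\Delta(\ell,k)$, and assume $\Delta>0$. Let $w,w'$ be siblings of height $\ell$, and let $t\in L(w')$. Adding $R_t\setminus L(w)$ to the context can only reduce the term of $t$ in (1). So Lemma D.1 gives
$$I(X_t;X_{R_t}\mid X_{S_t})\ge c\,\gamma_t(w')\big(q_w(R_t)-q_w(S_t)\big).\tag{6}$$
Also $q_w(S_t)\le q_\ell-\Delta$. We apply (6) to the first two children of each of the $nd^{-\ell-1}$ vertices of height $\ell+1$.

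In left-to-right order, take $w$ to be the first child. Then $q_w(R_t)=q_\ell$, and (6) sums to at least $cq_\ell\Delta$.

In a general order, stop when the set $R$ of generated leaves first satisfies $q_w(R)\ge q_\ell-\Delta/2$ for one of the two children. Call that child $w$ and the other $w'$. A single step affects only one child, so $q_{w'}(R)<q_\ell-\Delta/2$. The later leaves of $w'$ thus have total gain at least $\Delta/2$. For each of them, the bracket in (6) is at least $\Delta/2$. So (6) sums to at least $c\Delta^2/4$. ∎

**Proposition D.3.** *For a dilated context, put $\bar\Delta_\ell=q_\ell-q_w(D(w))$, where $w$ has height $\ell$. Its loss per token is at most*
$$C\sum_\ell d^{-\ell}q_\ell\bar\Delta_\ell\ \text{ in left-to-right order},\qquad C\sum_\ell d^{-\ell}\bar\Delta_\ell^2\ \text{ in digit-reversed order}.$$

*Proof.* Fix $t$. List the siblings $w$ of $t$ and of its ancestors by increasing height. Their leaf sets partition the leaves other than $t$. Expand $I(X_t;X_{R_t}\mid X_{S_t})$ by the chain rule, revealing the sets $R_t\cap L(w)$ in this order.

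Let $w'$ be the sibling of $w$ with $t\in L(w')$. When $w$ is reached, all of $R_t\cap L(w')$ has been revealed. By Lemma D.1, the term of $w$ is at most
$$C\gamma_t(w')\big(q_w(R_t)-q_w(R_t\cap D(w))\big).$$
Now fix an ordered pair of siblings $(w,w')$ of height $\ell$, and sum over $t\in L(w')$. There are at most $nd^{1-\ell}$ such pairs.

In left-to-right order, $R_t\cap L(w)$ is empty or full. So the bracket is at most $\bar\Delta_\ell$, while the gains sum to $q_\ell$.

In digit-reversed order, $D(w)\cup D(w')$ precedes all the other leaves of $w$ and $w'$. If $t\in D(w')$, the bracket is therefore zero. Otherwise $D(w)\subseteq R_t$, and the bracket is at most $\bar\Delta_\ell$. The gains of these remaining leaves sum to exactly $\bar\Delta_\ell$. ∎

## E The Scaling Exponents

### E.1 The Deficit of an Arbitrary Subset

**Lemma E.1.** *Suppose $d\rho^2>1$ and $0<\mu<\lambda$. There are $c_\mu,\delta_\mu>0$ such that $\Delta(\ell,k)\ge c_\mu\mu^\ell$ whenever $1\le k\le\delta_\mu d^\ell$.*

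*Proof.* Choose $s$ with $C_0^{-1}\lambda^s\ge\mu^s$. Choose $j_0$ such that, at all heights at least $j_0$, the posterior law given all the leaves is within $\eta_s$ of $\nu^*$. Set
$$\delta_\mu=\tfrac12d^{-j_0-s},\qquad c_\mu=\min(q^*,c_s\eta_s),$$
with $c_s$ from Lemma C.2(1). The hypothesis forces $\ell\ge j_0+s$. Pick $j\in[j_0,j_0+s)$ congruent to $\ell$ modulo $s$.

Fix $A$ with $|A|\le k$. For $v$ of height $j+is$, let $g_v=q_{j+is}-q_v(A)$. Let $\varphi_v$ be the fraction of the height-$j$ subtrees below $v$ that miss $A$. We claim that
$$g_v\ge c_\mu\mu^{is}\varphi_v.$$
For $i=0$, either $\varphi_v=0$ or $g_v=q_j\ge q^*$.

For the induction step, consider the descendants $u$ of $v$ at distance $s$. If some $g_u$ exceeds $\eta_s$, then Lemma C.2(1) gives $g_v\ge c_\mu$. This suffices because $\mu<1$. Otherwise, Lemma C.2(2) shows that $g_v$ is at least $\mu^s$ times the average of the $g_u$. Since $\varphi_v$ is the average of the $\varphi_u$, the claim follows.

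At height $\ell$ we have $\varphi_v\ge1-kd^{j-\ell}\ge1/2$. Halving $c_\mu$ completes the proof. ∎

### E.2 Proof of Theorem 3.2

**Lower bounds.** We apply Proposition D.2 at a suitable height. Above the threshold, put $b=1$ for left-to-right order and $b=2$ for a general order.

- If $d\rho^2\le1$, take the least $\ell$ with $d^\ell\ge2C_1k(\ell+1)$. Then $d^\ell=k^{1+o(1)}$. Lemma B.3 and (2) give $q_\ell\ge\Delta(\ell,k)\ge(d\rho^2)^\ell/(2\ell+2)$.
- If $d\rho^2>1$ and $\alpha=\beta$, take the least $\ell$ with $C_1k\rho^{2\ell}\le q^*/2$. Then $d^\ell\asymp k^\beta$, and Lemma B.3 gives $\Delta(\ell,k)\ge q^*/2$.
- If $d\rho^2>1$ and $\alpha=1+b\log_d(1/\lambda)$, take $\mu<\lambda$ close to $\lambda$ and the least $\ell$ with $k\le\delta_\mu d^\ell$. Then $d^\ell\le C_\mu k$, and Lemma E.1 gives $\Delta(\ell,k)\ge c_\mu\mu^\ell$.

In the last two cases we also have $q_\ell\ge q^*$. So in every case, for large $k$,
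$$d^\ell<k^{\alpha+\varepsilon},\qquad k^{-\alpha-\varepsilon/2}\le\begin{cases}d^{-\ell}q_\ell\Delta(\ell,k)&\text{for }\alpha=\alpha_{\rm LR},\\ d^{-\ell}\Delta(\ell,k)^2&\text{for }\alpha=\alpha_{\rm any}.\end{cases}\tag{7}$$
The first inequality ensures $\ell<h$, and Proposition D.2 gives the lower bound.

**Upper bound for $d\rho^2\le1$.** Take $H=m=\lfloor\log_dk\rfloor$. Each context lies in a single subtree of height $m$, so it has at most $k$ tokens. We have $\bar\Delta_\ell=0$ for $\ell<m$. By Proposition D.3 and (2), the loss in either order is at most
$$C\sum_{\ell\ge m}d^{-\ell}(d\rho^2)^{2\ell}\le Ck^{-\alpha}.$$

**Upper bound for $d\rho^2>1$.** Here $\beta>1$ and $d\rho^2=d^{1-1/\beta}$. Take $H=\lceil\beta m\rceil$, with $m$ maximal subject to $(d-1)Hd^m\le k$. Then $d^m=k^{1-o(1)}$. In Proposition D.3, heights $\ell\le m$ contribute nothing, and heights $\ell\ge H$ contribute at most $Cd^{-\beta m}$.

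For $m<\ell<H$, put
$$r=\ell-m,\qquad j=\Big\lceil\frac{\beta r}{\beta-1}\Big\rceil.$$
Then $r\le j\le\ell$ and $(d\rho^2)^j\ge d^r$. By Lemma B.3(2), every vertex $u$ of height $j$ has $q_u(A_r)\ge\theta$, for a constant $\theta=\theta(d,\rho)\in(0,1)$.

From the observed leaves below $u$, draw a sign with conditional mean $\theta M_u(A_r)/q_u(A_r)$. Its correlation with $X_u$ is $\theta$, so by spin-flip symmetry it is a $\theta$-noisy copy of $X_u$. Doing this independently at every such $u$ below $w$ shows that $q_w(D(w))\ge q^\theta_{\ell-j}$. Also $q_\ell\le q_{\ell-j}$. For any $\mu\in(\lambda,1)$, Theorem 3.1 now gives
$$\bar\Delta_\ell\le q_{\ell-j}-q^\theta_{\ell-j}\le C_\mu\mu^{\ell-j}\le C_\mu'\,\mu^{(\beta m-\ell)/(\beta-1)}.$$

The contribution of height $\ell$ is at most $Cd^{-\ell}\bar\Delta_\ell^{\,b}$. The logarithm of the resulting bound is affine in $\ell$, so on $[m,\beta m]$ it is largest at an endpoint. The total loss is therefore at most
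$$C_\mu H\big(d^{-m}\mu^{bm}+d^{-\beta m}\big).$$
For $\mu$ close to $\lambda$ and $k$ large, this is at most $k^{-\alpha+\varepsilon}$. ∎

**Remark E.2.** Above the threshold, a sliding window has loss at least $c/k$ once $n\ge d^2k$. To see this, use (6) at the least $\ell$ with $d^{\ell-1}\ge k$. The window misses the first child of $w$, so the bracket is at least $cq^*$ by Lemma C.2(1). At and below the threshold, the left-to-right contexts used above fit inside a window. Thus choosing positions improves the exponent if and only if $d\rho^2>1$.

### E.3 Proof of Proposition 3.4

Fix $\rho$ and let $d$ grow. In this paragraph, $K$ denotes constants depending on $\rho$ alone. We have $f'(x)^2\le Ke^{-|x|}$. So the $j$th factor in $a_s$ is at most $K\exp(-\sum_uX_{v_j}y_u)$, where the sum is over $d-1$ children of $v_j$ off the path. Over all $j$ and $u$, these summands are i.i.d., and
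$$\mathbb E\,e^{-X_{v_j}y_u}=\mathbb E\sqrt{1-\rho^2(M^*)^2}\le\sqrt{1-\rho^2q^*}.$$
For large $d$ we have $q^*\ge1/2$, so $\lambda\le Kd(1-\rho^2/2)^{(d-1)/2}$. Hence $\log_d(1/\lambda)=\Omega(d/\log d)$, whereas $\beta=O(\log d)$.

Now fix $d$ and let $\rho\uparrow1$. Then $\lambda\ge d\,f'(d\bar y)^2=\Omega((1-\rho)^{2d})$. Hence $\log_d(1/\lambda)=O(\log\frac1{1-\rho})$, whereas $\beta=\Omega(\frac1{1-\rho})$. Neither minimum is attained by $\beta$, and $\lambda<1$ gives $\alpha_{\rm LR}<\alpha_{\rm any}$. ∎

## F Sampling in Total Variation

**Proposition F.1.** *For every $\omega>1$, every $\ell<h$ and every left-to-right $k$-sparse model $Q$,*
$$\sum_x\sqrt{P(x)Q(x)}\le\exp\big(-c_\omega\,nd^{-\ell}(q_\ell\Delta(\ell,k))^\omega\big).$$

*Proof.* Fix a vertex $u$ of height $\ell+1$, with first two children $w,w'$. Fix arbitrary values of the tokens preceding $L(u)$. Let $P'$ and $Q'$ be the resulting laws of $X_{L(u)}$, and put $\tau=1-\sum\sqrt{P'Q'}$. It suffices to prove
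$$q_\ell\Delta(\ell,k)\le C_\omega\tau^{1/\omega}.\tag{8}$$
The proposition then follows by summing out the blocks $L(u)$ from last to first.

*Predictions are close outside a rare event.* Let $p_t$ and $\hat p_t$ be the conditional probabilities that $X_t=1$, given the past, under $P$ and $Q$. Set
$$Z=\sum_{t\in L(u)}(p_t-\hat p_t)^2,\qquad\Lambda=\sqrt{Q'/P'}.$$
The one-step affinities $B_t=\sqrt{p_t\hat p_t}+\sqrt{(1-p_t)(1-\hat p_t)}$ satisfy $0<B_t\le1-(p_t-\hat p_t)^2/2$. Successive conditioning gives
$$1=\mathbb E_{P'}\Big[\Lambda\big/\prod_tB_t\Big]\ge\mathbb E_{P'}[\Lambda(1+Z/2)].$$
Thus $\mathbb E_{P'}[\Lambda Z]\le2\tau$. Also $\mathbb E_{P'}(1-\Lambda)^2=2\tau$.

Let $P^\circ$ make the leaf blocks of the $d$ children of $u$ independent, each with its unconditional law. The density of $P'$ relative to $P^\circ$ lies in $[(1-\rho)^d,(1+\rho)^d]$. So the event $\mathcal A=\{\Lambda\ge1/2\}$ satisfies
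$$\mathbb E^\circ[Z1_{\mathcal A}]\le C\tau,\qquad P^\circ(\mathcal A^c)\le C\tau.\tag{9}$$

*Sensitivity to the parent.* For $t\in L(w')$, define
$$p_t^\pm=P(X_t=1\mid X_u=\pm1,\ X_{R_t\cap L(w')}),\qquad\zeta_t=(p_t^+-p_t^-)^2.$$
Consider the martingale $N_t=\mathbb E[X_u\mid X_{R_t\cap L(w')}]=\rho M_{w'}(R_t)$. Its next increment has conditional variance
$$\frac{(1-N_t^2)^2\,\zeta_t}{\operatorname{Var}(X_t\mid X_{R_t\cap L(w')})}\asymp\zeta_t.$$
Hence $V=\sum_t\zeta_t$ has $\mathbb E^\circ V\asymp q_\ell$. As the martingale is bounded, $\mathbb E^\circ[\sum_{t'\ge t}\zeta_{t'}\mid X_{R_t\cap L(w')}]\le C$. Expanding $V^j$ over ordered indices then gives $\mathbb E^\circ V^j\le j!\,C^j$. By Hölder's inequality and (9),
$$\mathbb E^\circ[V1_{\mathcal A^c}]\le C_\omega\tau^{1/\omega}.\tag{10}$$

*Resampling what the model cannot see.* Fix $t\in L(w')$. Draw $x\sim P^\circ$, and form $x'$ by resampling the block $L(w)$ conditionally on its values in $S_t$. Then $x'\sim P^\circ$, and both $\hat p_t$ and $\zeta_t$ are unchanged. Let $M,M'$ be the two values of $M_w(L(w))$. They are independent of $\zeta_t$, and
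$$\mathbb E(M-M')^2=2(q_\ell-q_w(S_t))\ge2\Delta(\ell,k).$$

Now $p_t$ is the mixture of $p_t^\pm$ weighted by the posterior of $X_u$. As in Lemma D.1, that posterior changes by an amount $\asymp|M-M'|$. Therefore
$$\zeta_t(M-M')^2\le C(p_t(x)-\hat p_t)^2+C(p_t(x')-\hat p_t)^2.$$
Use this bound when $x,x'\in\mathcal A$, and the bound $4\zeta_t$ otherwise. Taking expectations,
$$\Delta(\ell,k)\,\mathbb E^\circ\zeta_t\le C\,\mathbb E^\circ[(p_t-\hat p_t)^21_{\mathcal A}]+C\,\mathbb E^\circ[\zeta_t1_{\mathcal A^c}].$$
Summing over $t\in L(w')$ and applying (9) and (10) proves (8). ∎

**Proof of Theorem 3.3.** Part 1 follows from Theorem 3.2 and Pinsker's inequality.

For part 2, we may increase $k$ to $\lfloor n^{1/\alpha-\varepsilon}\rfloor$. Then $k\to\infty$, and $n\ge k^{\alpha+2\varepsilon'}$ for some fixed $\varepsilon'>0$. Theorem 3.2 gives $n\mathcal L\ge k^{\varepsilon'}\to\infty$.

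In the left-to-right case, take $\ell$ from (7), with $\varepsilon'$ in place of $\varepsilon$. For $\omega$ close enough to $1$,
$$nd^{-\ell}(q_\ell\Delta(\ell,k))^\omega\ge n\,k^{-\omega(\alpha+\varepsilon')}\to\infty.$$
Since $1-d_{\rm TV}(P,Q)\le\sum\sqrt{PQ}$, Proposition F.1 completes the proof. ∎

**Remark F.2 (Adaptive reading).** Suppose each left-to-right prediction is computed by $k$ adaptive queries to the past. The martingale proof of Lemma B.3(1) applies to adaptively chosen leaves. In Proposition F.1, resample $L(w)$ conditionally on the query transcript and on all tokens outside $L(w)$. The proof then holds with $\max(q_\ell-C_1k\rho^{2\ell},0)$ in place of $\Delta(\ell,k)$. So above the threshold, such models still need $k\ge n^{1/\beta-o(1)}$. By Proposition 3.4, adaptivity does not improve the exponent when $d$ is large.
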